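# Exact Learning Rates and a Sharp Feature Selection Threshold for the $L_p$-SVM with $0<p<1$

Claude

*Autonomous unpublished manuscript*

This paper determines how well the global solutions of the nonconvex $L_p$-SVM classify and select features. We consider $n$ samples with $m$ Gaussian features, labeled by a sparse halfspace. Over $s$-sparse targets, the best error attainable by tuning the balance parameter $C$ has order exactly $(s\log m/n)^{2/(2+p)}$. For large $C$, including the hard margin, the exponent drops to $(2-p)/(2+p)$. For a fixed target, we find the critical value of $C$, with its leading constant, at which exact feature selection ends. When $\log m/\log n\to\infty$, the passage between the two exponents takes place at this single value. For the $L_{1/2}$-SVM, up to powers of $\log m$, the error then jumps from at most $n^{-4/5}$ to $n^{-3/5}$, and the number of irrelevant features selected jumps from zero to at least $n^{2/5}$.

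## 1. Introduction

A linear support vector machine (SVM) can be made to select features by changing its penalty. The $L_1$ norm and approximations of the $L_0$ count are the classical choices [1, 2], and the penalties $\|w\|_p^p$ with $0<p<1$ lie between them [3]. Yao et al. [4] chose $p=1/2$, following the view that smaller exponents bring little further benefit [5], and designed an interior point method for the resulting model. In their experiments it used far fewer features than the $L_1$-SVM at similar accuracy. Their work raises three questions about the model itself. How accurate can it be? For which values of the balance parameter $C$ does it select the right features? How do the answers depend on $p$?

The available theory can be divided into three groups. The first assumes that the population hinge loss has a finite minimizer. It gives error bounds for the $L_1$-SVM [6, 7] and an oracle property for a local solution with folded concave penalties [8]. The assumption fails when the classes are separable but have points arbitrarily close to the boundary.

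The second group treats such separable data with Gaussian features. Write $\delta=s\log m/n$, where $s$ of the $m$ features are relevant. The bound of Kolleck and Vybíral [9] for the $L_1$-SVM gives error of order $\delta^{1/4}$. Chinot et al. [10] obtained $\delta^{1/3}$, up to logarithms, for the hard-margin $L_1$-SVM. Stojanovic et al. [11] proved that this exponent is exact even for sparse targets, and theirs is the work closest to ours. Methods other than the SVM reach error $\delta$ up to logarithms [12, 13]. Lower bounds for one-bit recovery of approximately sparse targets are given in [14].

The third group concerns least squares with concave penalties [15, 16]. For well-conditioned designs, the worst-case error of the global solutions there has the same order as that of the Lasso.

To our knowledge, no matching error bounds or selection thresholds were known for the $L_p$-SVM with $0<p<1$. This paper makes two contributions. First, we find its error up to constant factors, with no logarithmic loss, both under the best tuning and for all large $C$. Unlike in least squares, the exponents depend on $p$. Second, we locate the end of exact feature selection, including the leading constant, and show that the accuracy collapses just beyond it. All statements concern every global solution.

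Section 2 describes and reformulates the model. Section 3 states the theorems, Section 4 compares different values of $p$, and Section 5 concludes. The proofs are in the appendices.

## 2. The Model and a Reformulation

*2.1. The $L_p$-SVM.* Fix $0<p<1$. After the slack variables are eliminated, the $L_p$-SVM is

$$\min_{w,b}\ F(w,b)=\|w\|_p^p+C\,H(w,b),\qquad H(w,b)=\sum_{i=1}^n\big(1-y_i(w^Tx_i+b)\big)_+ .\tag{1}$$

For $C=\infty$, we minimize $\|w\|_p^p$ subject to $H=0$. A *solution* always means a global minimizer.

*2.2. The Data.* The $x_i\sim N(0,I_m)$ are independent and $y_i=\operatorname{sign}(\beta^Tx_i)$, where $\|\beta\|=1$ and $\|\cdot\|$ is the Euclidean norm. Let $S$ be the support of $\beta$. The features in its complement $N$ are called *irrelevant*. We write $\operatorname{err}(w,b)$ for the probability of misclassifying a fresh sample.

For $0\le q\le p$ and real $s\ge1$, let

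$$\mathcal B_q(s)=\{\beta:\ \|\beta\|=1,\ \|\beta\|_q^q\le s^{1-q/2}\},$$

where $\mathcal B_0(s)$ consists of the $s$-sparse unit vectors. Put

$$L=\log m,\quad \ell=\frac Ln,\quad \delta=s\ell,\quad \gamma_*=\delta^{\frac{2-p}{2+p}},\quad C_*=\frac{s^{1-p/2}}{n\gamma_*^{1+p}},\tag{2}$$

$$P=\|\beta\|_p^p,\qquad \kappa=\sqrt{2/\pi},\qquad \chi=\frac{2-2p}{2-p},\qquad \omega=\frac{\chi^{1-p}}{2-p}.$$

We assume throughout that $m\ge n^{1+\sigma}$ for a fixed $\sigma>0$. The letters $c$ and $K$ denote small and large positive constants that depend only on $p,q,\sigma$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) means with probability at least $1-K/m$.

*2.3. A Reformulation.* Put

$$g_i=|\beta^Tx_i|,\qquad z_i=y_i(x_i-\beta\beta^Tx_i),\qquad a_i=(z_i,y_i).$$

The variables $g_i,z_i,y_i$ are independent, $z_i$ is standard Gaussian on $\beta^\perp$, and $g_i$ has density $\kappa e^{-t^2/2}$ on $t\ge0$. A classifier with $\beta^Tw>0$ can be written uniquely as

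$$w=(\beta+v)/\gamma,\qquad b=v_0/\gamma,\qquad \gamma>0,\quad v\perp\beta .$$

Thus $\gamma$ measures the width of the margin, and $u=(v,v_0)$ measures the deviation from the target. In these coordinates the objective is

$$F[\gamma,u]=\frac{\|\beta+v\|_p^p}{\gamma^p}+\frac{Cn}{\gamma}h(\gamma,u),\qquad h(\gamma,u)=\frac1n\sum_i(\gamma-g_i-a_i^Tu)_+ .\tag{3}$$

With $\lambda=\gamma^{1-p}/(Cn)$, it follows that

$$\frac{\gamma}{Cn}\big(F[\gamma,u]-F[\gamma,0]\big)=h(\gamma,u)-h(\gamma,0)+\lambda\big(\|\beta+v\|_p^p-P\big).\tag{4}$$

The variable $a_1^Tu$ is symmetric, has variance $\|u\|^2$, and has fourth moment at most $3\|u\|^4$. By the Paley–Zygmund inequality,

$$\operatorname{err}(w,b)=\tfrac12\Pr(g_1<|a_1^Tu|)\asymp\min(1,\|u\|).\tag{5}$$

If $\beta^Tw\le0$, the error is at least $1/2$.

## 3. Learning Rates and the Selection Threshold

*3.1. The Best Attainable Accuracy.*

**Theorem 1.** *Let $0\le q\le p$ and $\delta\le c$.*

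(i) *There is a constant $c_*>0$ such that, for every $\beta\in\mathcal B_q(s)$, w.h.p. every solution with $C=c_*C_*$ satisfies*
$$\operatorname{err}(w,b)\le K\delta^{\frac{2-q}{2+p}}.$$

(ii) *If $s\ge K$, there is $\beta\in\mathcal B_q(s)$ such that w.h.p., simultaneously for all $C\in(0,\infty]$, every solution satisfies*
$$\operatorname{err}(w,b)\ge c\,\delta^{\frac{2-q}{2+p}}.$$

Since (ii) holds for all $C$ at once, it covers cross-validation and even a choice of $C$ made with knowledge of $\beta$.

*3.2. Large Balance Parameters.* For large $C$, the rate can be determined for each sufficiently sparse target individually.

**Theorem 2.** *Let $\beta$ be a unit vector, define $s$ by $\|\beta\|_p^p=s^{1-p/2}$, and put $j_*=s\,\delta^{-2p/(2+p)}$. Suppose that $\delta\le c$ and $|S|\le c\,j_*$. Then w.h.p., for all $C\in[KC_*,\infty]$, every solution satisfies*
$$\operatorname{err}(w,b)\asymp\delta^{\frac{2-p}{2+p}}$$
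*and selects at least $c\,j_*$ irrelevant features.*

This is the rate of Theorem 1 with $q=p$. For large $C$, the model therefore gains nothing from exact sparsity, as was found for $p=1$ in [11]. Theorems 1 and 2 are proved in Appendix B.

*3.3. The Threshold.* For $\Lambda>0$, define

$$C_{\rm crit}(\Lambda)=\Big[\omega^{2+2p}\,(2pP)^p\,(\kappa n)^{p^2}\,(2\Lambda)^{(2-p)(1+p)}\Big]^{-\frac1{2+p}}.\tag{6}$$

**Theorem 3.** *Fix the nonzero entries of $\beta$ and $\varepsilon\in(0,1)$. Let $n\to\infty$ with $\log m=o(n)$, and let $C$ depend on $n$. With probability tending to one, every solution has the following properties, with constants that may depend on $\beta$ and $\varepsilon$.*

(i) *If $nC\to\infty$ and $C\le(1-\varepsilon)C_{\rm crit}(\log m)$, its support is exactly $S$. If also $C\ge\varepsilon C_{\rm crit}(\log m)$, its error is $o\big(\ell^{2/(2+p)}\big)$.*

(ii) *If $C\ge(1+\varepsilon)C_{\rm crit}(\log m)$, it selects an irrelevant feature.*

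(iii) *If $C\ge(1+\varepsilon)C_{\rm crit}(\log(m/n))$, it selects at least $c\,\ell^{-2p/(2+p)}$ irrelevant features, and its error has order exactly $\ell^{(2-p)/(2+p)}$.*

The thresholds in (ii) and (iii) differ by a bounded factor. This factor tends to one when $\log m/\log n\to\infty$.

The value (6) has a simple informal explanation. About $\kappa n\gamma$ samples lie inside the margin. If the irrelevant feature best correlated with them receives weight $t$ in $v$, then (4) is approximately

$$\tfrac\kappa2t^2-\sqrt{2\kappa\gamma\ell}\,t+\lambda t^p .$$

At the optimal $\gamma$, this first takes negative values when $C$ passes $C_{\rm crit}(\log m)$. The difficulty is that many irrelevant features could act together and change the margin, in which case the approximation fails. Appendix C proves that no group of features becomes profitable before a single feature does.

## 4. Comparison of Different Values of $p$

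Table 1 lists the exponents for sparse targets.

TABLE 1: Exponents given by Theorems 1 and 2.

| | $p\to1$ | $p=2/3$ | $p=1/2$ | $p=1/3$ | $p\to0$ |
|---|---|---|---|---|---|
| Error, best $C$ (power of $\delta$) | 2/3 | 3/4 | 4/5 | 6/7 | 1 |
| Error, large $C$ (power of $\delta$) | 1/3 | 1/2 | 3/5 | 5/7 | 1 |
| $j_*/s$ (power of $1/\delta$) | 2/3 | 1/2 | 2/5 | 2/7 | 0 |

The accuracy has no plateau at $p=1/2$, since every decrease of $p$ improves the exponent. No fixed $p$ attains the exponent one reached in [12, 13].

For the model of [4], formula (6) becomes

$$C_{\rm crit}(\log m)=\left(\frac{9}{8\log m}\right)^{9/10}\left(\frac{\sqrt{\pi/2}}{nP^2}\right)^{1/10},\qquad P=\sum_j|\beta_j|^{1/2}.$$

This tends to zero, so every fixed $C$ eventually falls under Theorem 3(iii).

Every comparison point in our proofs has either zero bias or the bias of the solution. The theorems therefore also hold when $b$ is fixed at zero. In particular, the hard-margin $L_{1/2}$-SVM has exponent $3/5$, against $1/3$ for the hard-margin $L_1$-SVM [11]. Maximum-margin diagonal linear networks of depth $D\ge3$ correspond to $p=2/D$ [17], so their exponent is $(D-1)/(D+1)$.

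In the setting of Theorem 3(i), a global solution can be found in polynomially many arithmetic operations and evaluations of $F$, with probability tending to one. Thresholding $|n^{-1}\sum_iy_ix_{ij}|$ at $\ell^{1/4}$ identifies $S$. The objective restricted to $S$ is concave on each cell of an arrangement of $n+|S|$ hyperplanes in fixed dimension, so it suffices to inspect the vertices.

## 5. Conclusions

We have determined the learning rates of the $L_p$-SVM for all $0<p<1$, together with the exact value of $C$ at which correct feature selection ends. The best worst-case rate is reached at values of $C$ of the same order as this threshold. Increasing $C$ by a constant factor can then cost a power of $n/\log m$.

The results assume independent Gaussian features and noiseless labels, and they say nothing about other local minimizers. It remains open whether the interior point method of [4] reaches a global solution below the threshold. The window between parts (ii) and (iii) of Theorem 3 also deserves study when $m$ is polynomial in $n$.

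## Appendix

## A. Uniform Estimates for the Hinge Loss

We assume throughout that $\delta$ is small. Then $n$, $L$, and $j_*=\gamma_*/\ell$ are large. Put $P_*=s^{1-p/2}$ and $\mu=\mu(u)=\sqrt\ell\,\|u\|_1$. The definitions give

$$P_*\ell^{1-p/2}=\gamma_*^{1+p/2},\qquad \sqrt\delta=\gamma_*^{3/2-\chi},\qquad \frac p{2-p}=1-\chi .\tag{A.1}$$

For $0\le q\le r\le2$, Hölder's inequality gives

$$\|x\|_r^r\le(\|x\|_q^q)^{\frac{2-r}{2-q}}\,\|x\|^{\frac{2(r-q)}{2-q}}.\tag{A.2}$$

Hence $\mathcal B_q(s)\subset\mathcal B_p(s)$, and

$$\mu\le\sqrt\delta\,\big(\|u\|_p^p/P_*\big)^{\frac1{2-p}}\|u\|^\chi .\tag{A.3}$$

We also use the scalar inequality behind $L_p$ thresholding [5, 15]. For $A,B>0$ and $t\ge0$,

$$At-\tfrac B2t^2\le\omega A^{2-p}B^{p-1}t^p,\quad\text{with equality at }t=\chi A/B.\tag{A.4}$$

To verify it, divide by $t^p$ and differentiate.

Let $M(t)=\#\{i:g_i<t\}$, and let $\Sigma_k$ be the sum of the $a_i$ over the $k$ smallest $g_i$. The ordering is independent of the $a_i$. Bernstein's inequality, subgaussian tail bounds, and union bounds show that w.h.p., for all $t,k,k'$,

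$$|M(t)-n\Pr(g_1<t)|\le K\big(\sqrt{nL\min(t,1)}+L\big),\qquad \|\Sigma_k-\Sigma_{k'}\|_\infty\le K\sqrt{|k-k'|L}.\tag{A.5}$$

Since $m\ge n^{1+\sigma}$, Chernoff's bound also gives the following fact.

**(T)** Among at least $m/(K\log n)$ independent standard normal variables, at least $n$ exceed $c\sqrt L$, except with probability $m^{-10}$.

Let $\tilde\gamma$ be the largest multiple of $n^{-2}$ not exceeding $\min(\gamma,m)$, and define

$$G(\gamma)=\frac1n\sum_{g_i<\tilde\gamma}a_i,\qquad R(\gamma,u)=\tfrac12E\big(|a_1^Tu|-|g_1-\tilde\gamma|\big)_+ .$$

By (A.5),

$$|G(\gamma)^Tu|\le K\sqrt{\min(\gamma,1)+\ell}\;\mu .\tag{A.6}$$

Integrating first over $g_1$ and using the moments of $a_1^Tu$, we obtain three properties of $R$:

- $R\le\frac\kappa2\|u\|^2$ always;
- $R\ge c\|u\|^2$ when $\gamma,\|u\|\le1$;
- $R=(\frac\kappa2-o(1))\|u\|^2$ when $\gamma\to0$ and $\|u\|/\tilde\gamma\to0$.

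**Lemma A.1.** *Fix $\varepsilon>0$. W.h.p., for all $\gamma>0$ and $\|u\|\le1$, the quantity $\Delta=h(\gamma,u)-h(\gamma,0)+G(\gamma)^Tu$ satisfies*

$$\Delta\ge-\ell^2,\qquad |\Delta-R(\gamma,u)|\le\varepsilon\|u\|^2+K_\varepsilon(\mu^{4/3}+\ell^2).$$

*Proof.* The difference $h(\gamma,u)-h(\gamma,0)$ is 1-Lipschitz in $\gamma$. W.h.p. $\max_i(g_i+\|a_i\|)<m$, and then this difference is constant for $\gamma\ge m$. At a cost of $n^{-2}\le\ell^2$, we may thus assume $\gamma=\tilde\gamma$. In that case,

$$\Delta=\frac1n\sum_i\phi_i(a_i^Tu),\qquad \phi_i(t)=(\pm t-|g_i-\gamma|)_+ ,$$

with the plus sign when $g_i<\gamma$. So $\Delta\ge0$ and $E\Delta=R$.

Take a large $A$, a small $\eta$, and $\rho\ge\ell/\eta^2$. Consider the set $\mathcal U$ on which $\|u\|\le\rho$ and $\|u\|_1\le B:=\eta\rho^{3/2}/\sqrt\ell$. Split the sum according to $I_i=\mathbf 1\{|g_i-\gamma|\le A\rho\}$.

*Terms with $I_i=1$.* Let $D$ be the supremum over $\mathcal U$ of the absolute deviation of $\sum_iI_i\phi_i(a_i^Tu)$ from its mean. The $\phi_i$ are 1-Lipschitz and vanish at zero. Symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12], with independent signs $\epsilon_i$, give for $0<\theta\le1$

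$$Ee^{\theta D/B}\le E\exp\Big(4\theta\Big\|\sum_i\epsilon_iI_ia_i\Big\|_\infty\Big)\le2(m+1)e^{KAn\rho\theta^2}.$$

Taking $\theta=\sqrt{\ell/\rho}$, we get $D\le KA\eta n\rho^2$, except with probability $m^{-10}$.

*Terms with $I_i=0$.* Their sum is nonnegative and convex in $u$. Put $j=\lceil\eta^2\rho/\ell\rceil$. The set $\{\|u\|\le1,\ \|u\|_1\le\sqrt j\}$ lies in twice the convex hull of the $j$-sparse vectors of norm at most one [19, Lemma 3.1]. Taking $1/2$-nets, we see that $\mathcal U$ lies in the convex hull of at most $e^{KjL}$ points of norm at most $4\rho$. At each such point, with $T=a_i^Tu$,

$$Ee^{(1-I_i)\phi_i(T)/\rho}\le1+2E\big[|T|e^{|T|/\rho}\mathbf 1\{|T|>A\rho\}\big]\le1+K\rho/A .$$

By Markov's inequality and a union bound, the sum is at most $K(A^{-1}+\eta^2)n\rho^2$ on $\mathcal U$, except with probability $m^{-10}$. Its mean satisfies the same bound.

Choose $A$ and then $\eta$ so that $|\Delta-R|\le\varepsilon\rho^2/4$ on $\mathcal U$. For a given $u$, use the smallest power of two $\rho$ that is at least $\max\{\|u\|,(\mu/\eta)^{2/3},\ell/\eta^2\}$. A union bound over at most $KL$ values of $\rho$ and $m^3$ values of $\gamma$ finishes the proof. □

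We have $h(\gamma,0)=n^{-1}\int_0^\gamma M(t)\,dt$. Combining (A.5), (A.6), Lemma A.1, and Young's inequality, we find that w.h.p., for all $\gamma,\|u\|\le1$,

$$h(\gamma,u)-h(\gamma,0)\ge c\|u\|^2-K\big(\sqrt\gamma\,\mu+\mu^{4/3}+\ell^2\big),\tag{A.7}$$

$$h(\gamma,u)\ge c(\gamma+\|u\|)^2-K\big(\mu^{4/3}+\ell^2\big).\tag{A.8}$$

Also, $H(\beta/\Gamma,0)\le M(\Gamma)\le Kn\Gamma$ for $\Gamma\ge\ell$. From now on we work on these events.

**Lemma A.2.** *Let $\beta\in\mathcal B_p(s)$, $A\ge1$, and $\gamma_*\le\Gamma\le c_A$. If $H(w,b)\le An\Gamma$ and $\|w\|_p^p\le AP_*\Gamma^{-p}$, then*

$$\beta^Tw>0,\qquad \gamma+\|u\|\le K_A\Gamma,\qquad \|u\|_p^p\le K_AP_*,\qquad \mu\le K_A\Gamma^{3/2}.$$

*Proof.* Here $K$ may depend on $A$. Both hypotheses hold, with a larger constant, along the segment from $(\beta/\Gamma,0)$ to $(w,b)$. Consider a point of this segment with $\beta^Tw>0$ and $\rho:=\gamma+\|u\|\in[\Gamma,1]$. Since $v=\gamma w-\beta$, we have $\|u\|_p^p\le KP_*(\rho/\Gamma)^p$. Then (A.1) and (A.3) give $\mu\le K\sqrt\Gamma\rho$. As $h=\gamma H/n$, inequality (A.8) yields

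$$c\rho^2\le K\big(\Gamma\rho+\Gamma^{2/3}\rho^{4/3}+\Gamma^2\big).$$

Hence $\rho\le K\Gamma<1$.

The points of the segment with $\beta^Tw>0$ and $\rho\le1$ therefore form a relatively open set. This set is nonempty, and it is closed because $\beta^Tw\ge1$ on it. So it is the whole segment. The last two bounds follow from $v=\gamma w-\beta$ and (A.3). □

The next lemma uses irrelevant features to push all samples out of the margin. It is a one-sided relative of the quotient property of Gaussian matrices [20].

**Lemma A.3.** *If $\beta\in\mathcal B_p(s)$ and $|N|\ge m/2$, then w.h.p. there is $w^0$ with $H(w^0,0)=0$ and $\|w^0\|_p^p\le KP_*\gamma_*^{-p}$.*

*Proof.* Write $\gamma=\gamma_*$, $T=\lceil\log_2n\rceil$, $\eta_t=2^{-t}\gamma$, and $j=\lceil A\gamma/\ell\rceil\le n$, where $A$ is a large constant. Let $Z$ be the matrix with rows $z_i$. Split its columns in $N$ into $T$ nearly equal blocks.

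Start with $f^0=(g_i)_i$. At step $t=0,\dots,T-1$, put $d^t=(2\gamma-f^t)_+$ and $e^t=d^t/\|d^t\|$. If $d^t=0$, take any fixed nonnegative unit vector as $e^t$. In block $t$, choose the $j$ columns with the largest inner products with $e^t$. Add each of them to $f^t$ with coefficient $\eta_t/\sqrt j$, and call the result $f^{t+1}$.

The components of the columns orthogonal to $e^t$ are independent of this choice. After adding and subtracting an auxiliary standard normal multiple of $e^t$, we can write

$$f^{t+1}=f^t+\eta_t(\psi_te^t+\zeta^t),$$

where the $\zeta^t\sim N(0,I_n)$ are independent of each other and of the $g_i$. By (T), w.h.p. $\psi_t\ge c\sqrt{jL}$ for all $t$. In particular, every $d^t$ is supported in

$$I=\Big\{i:\ g_i\le2\gamma+\sum_t\eta_t|\zeta_i^t|\Big\}.$$

Integrating over $g_i$ gives $E\exp(\frac14(\zeta_i^t)^2\mathbf 1\{i\in I\})\le1+K\gamma$. Hence w.h.p. $\|\zeta_I^t\|\le W$ for all $t$, and $\|d^0\|\le2\gamma W$, where $W=K\sqrt{n\gamma}$ does not depend on $A$. Choose $A$ so that $\psi_t\ge2W$.

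Suppose that $\|d^t\|\le2\eta_tW$. Then $\eta_t\psi_te^t\ge d^t$ coordinatewise, so $f^{t+1}\ge2\gamma+\eta_t\zeta^t$. It follows that $\|d^{t+1}\|\le\eta_tW=2\eta_{t+1}W$. By induction $\|d^T\|\le2\gamma W/n\le\gamma$, so $f^T\ge\gamma$.

Let $v$ collect the chosen coefficients, and put $w^0=(\beta+v)/\gamma$. Then $H(w^0,0)=0$, and $\|v\|_p^p=j^{1-p/2}\sum_t\eta_t^p\le KP_*$ by (A.1). □

## B. Proofs of the Learning Rates

*B.1. Proof of Theorem 1(i).* Let $C=C_*/A^{1+p}$, where $A$ will be a large constant. Constants without a subscript do not depend on $A$.

Define $s'\le s$ by $P=(s')^{1-p/2}$, and let $\gamma_*'$ be the corresponding value in (2). Define $\Gamma$ by $\Gamma^{1+p}=P/(Cn)$. Since $C_*$ decreases with $s$, we have

$$A\gamma_*'\le\Gamma\le A\gamma_*.$$

Comparison with $(\beta/\Gamma,0)$ shows that a solution has $F\le KP\Gamma^{-p}=KCn\Gamma$. Lemma A.2, applied with $s'$, gives $\gamma+\|u\|\le K\Gamma$ and $\mu\le K\Gamma^{3/2}$.

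Put $D=\sum_j\min(|v_j|,|\beta_j|)^p$ and $\theta=2(p-q)/(2-q)$. By subadditivity of $t^p$ and by (A.2),

$$\|\beta+v\|_p^p\ge P+\|v\|_p^p-2D,\qquad D\le P_*\|u\|^\theta.\tag{B.1}$$

The claimed rate equals $\gamma_*^{2/(2-\theta)}$.

*Case 1: $D\ge P/4$.* Then

$$\|u\|^{1+p}\le K\Gamma^{1+p}=K(A\gamma_*)^{1+p}P/P_*\le K_A\gamma_*^{1+p}\|u\|^\theta .$$

This suffices, because $(1+p)/(1+p-\theta)\ge2/(2-\theta)$.

*Case 2: $D<P/4$.* Then $\gamma^{-p}P/2\le F\le KP\Gamma^{-p}$. Hence $\gamma\asymp\Gamma$ and $\lambda\asymp\Gamma^2/P$. The left side of (4) is nonpositive, so (A.7) and (B.1) give

$$c\|u\|^2+\lambda\|v\|_p^p\le K\sqrt{\Gamma\ell}\,\|u\|_1+2\lambda D+K\ell^2.$$

Apply (A.4) to each coordinate of $v$, and Young's inequality to $v_0$. The first term on the right is then at most

$$\tfrac c2\|u\|^2+K(\Gamma\ell)^{1-p/2}\|v\|_p^p+K\Gamma\ell .$$

By (A.1), $(\Gamma\ell)^{1-p/2}\le K\lambda(\gamma_*'/\Gamma)^{1+p/2}\le K\lambda/A$. We fix $A$ large enough to absorb the term in $\|v\|_p^p$. Since $\lambda\le K_A\gamma_*^2/P_*$, we obtain

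$$\|u\|^2\le K_A\big(\gamma_*^2\|u\|^\theta+\gamma_*\delta\big).$$

As $\sqrt{\gamma_*\delta}=\delta^{2/(2+p)}$, the result follows from (5). □

*B.2. Proof of Theorem 1(ii).* The target will have large and small coefficients. We show that a classifier which recovers the small ones could spend its penalty more profitably on irrelevant features.

Let $c_0,c_1$ be small constants, on which the constants $c,K$ in the estimates below do not depend. The upper bound on $\delta$ is chosen last. Put

$$\epsilon=c_0\delta^{\frac{2-q}{2+p}},\qquad r=\Big\lfloor\frac s4\,\delta^{-\frac{2q}{2+p}}\Big\rfloor,\qquad \tau=\frac\epsilon{\sqrt r}\asymp c_0\sqrt{\gamma_*\ell}.$$

Let $\beta=\beta_B+\tau\mathbf 1_T$, where $B$ and $T$ are disjoint, $|B|=\lfloor s/4\rfloor$, and $|T|=r\le n$. The vector $\beta_B$ is constant on $B$ and has squared norm $1-\epsilon^2$. Each part contributes at most $(s/4)^{1-q/2}$ to $\|\beta\|_q^q$. Hence $\beta\in\mathcal B_q(s)$ and $P\asymp P_*$.

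The vector $v^\circ=\beta_B/(1-\epsilon^2)-\beta$ is orthogonal to $\beta$, with $\|v^\circ\|^2\le2\epsilon^2$ and $\|v^\circ\|_1\le2r\tau$. W.h.p., for every $k\le n$, at least $n$ coordinates of $\Sigma_k$ in $N$ exceed $c\sqrt{kL}$, and $|\Sigma_k^T(v^\circ,0)|\le K\epsilon\sqrt{kL}$. We work on this event and that of Lemma A.3. Neither depends on $C$.

Suppose that a solution has $\beta^Tw>0$ and $\|u\|\le c_1\epsilon$. By (5), it suffices to derive a contradiction.

*Step 1: the margin is not too narrow.* We have

$$\|v_S\|_p^p\le(2r)^{1-p/2}(c_1\epsilon)^p\le r\tau^p/8\le P/8.$$

Define $t$ by $\|\beta+v\|_p^p=t^pP$, so that $t\ge c$. The penalty of a solution cannot exceed that of $w^0$ in Lemma A.3. Thus $t\le K\gamma/\gamma_*$, and so $\gamma\ge c\gamma_*$. Also, $\mu\le K\sqrt\delta\,t^{1-\chi}$ by (A.3).

We claim that $\gamma\ge1$ and $t\ge2$ cannot both hold. If they did, the classifier $(t\beta/\gamma,0)$ would have the same penalty as the solution. Its hinge loss, multiplied by $\gamma/n$, would be smaller than $h(\gamma,0)$ by

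$$\frac1n\sum_i\big[\min(\gamma,tg_i)-\min(\gamma,g_i)\big]\ge c\min(\gamma,t),$$

as the samples with $g_i\in[1/4,1/2]$ show. On the other hand, $t\le K\min(\gamma,t)/\gamma_*$. So Lemma A.1, (A.6), and (A.1) give

$$h(\gamma,0)-h(\gamma,u)\le K\mu+\ell^2\le K\sqrt{\gamma_*}\min(\gamma,t).$$

This contradicts optimality and proves the claim. With $\bar\gamma=\min(\gamma,1)$, we conclude that

$$\bar\gamma\ge c\gamma_*,\qquad \|\beta+v\|_p^p\le KP_*(\bar\gamma/\gamma_*)^p.\tag{B.2}$$

*Step 2: a competitor with no larger penalty.* Put

$$j=\big\lfloor r/2+\|v_N\|_p^p/\tau^p\big\rfloor\ge r/3,\qquad \mu_0=\sqrt\ell\,j\tau,\qquad V=\sqrt{\bar\gamma}\,\mu_0 .$$

From (A.1) and (B.2), we get $j\le Kc_0^{-p}\bar\gamma/\ell\le n$. Consequently,

$$\mu_0\le Kc_0^{1-p}\bar\gamma^{3/2},\qquad j\tau^2\le Kc_0V,\qquad V\ge c\,c_0\gamma_*\ell .\tag{B.3}$$

Since $M(\tilde\gamma)\asymp n\bar\gamma$, there is a set $J\subset N$ of size $j$ on which $G_l(\gamma)\ge c\sqrt{\bar\gamma\ell}$. Let $v'=v^\circ+\tau\mathbf 1_J$ and $u'=(v',0)$. Then

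$$\|\beta+v'\|_p^p\le\|\beta_B\|_p^p+\big(2\epsilon^{2-p}+\tfrac12\big)r\tau^p+\|v_N\|_p^p\le\|\beta+v\|_p^p .$$

*Step 3: the competitor has smaller loss.* We have $\|u'\|^2\le7j\tau^2\le1$ and $\mu(u')\le7\mu_0$. Lemma A.1 and (B.3) give

$$h(\gamma,u')-h(\gamma,0)\le-V\Big[c-K\Big(r^{-1/2}+c_0+c_0^{(1-p)/3}+\frac{\ell}{c_0\gamma_*}\Big)\Big]\le-\frac c2V$$

when $c_0$ is small, $s$ is large, and $\delta$ is small.

The solution satisfies $\|u\|_p^p\le Kj\tau^p$ and $\|u\|\le c_1\tau\sqrt{3j}$. So $\mu(u)\le Kc_1^\chi\mu_0$ by (A.2), and

$$h(\gamma,u)-h(\gamma,0)\ge-Kc_1^\chi V-\ell^2 .$$

Since $\chi>0$, a small $c_1$ gives $h(\gamma,u')<h(\gamma,u)$. This contradicts optimality when $C<\infty$, and it contradicts $h(\gamma,u)=0$ when $C=\infty$. □

*B.3. Proof of Theorem 2.* Here $P=P_*$. Let $C\ge AC_*$ with $A\ge1$, and let $|S|\le c_2j_*$. By Lemma A.3, a solution has $\|w\|_p^p\le KP\gamma_*^{-p}$ and $H\le Kn\gamma_*/A$. Lemma A.2 gives $\gamma+\|u\|\le K\gamma_*$ and $\|u\|_p^p\le KP$. This proves the upper bound on the error.

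For small $c_2$, (A.1) gives $\|v_S\|_p^p\le|S|^{1-p/2}\|u\|^p\le P/2$. Hence $\gamma^{-p}P/2\le\|w\|_p^p$, and $\gamma\ge c\gamma_*$. Now $h\le K\gamma_*^2/A$, so for large $A$ inequality (A.8) forces

$$\mu\ge c\gamma_*^{3/2}.\tag{B.4}$$

By (A.3), $\mu\le K\gamma_*^{3/2-\chi}\|u\|^\chi$, so $\|u\|\ge c\gamma_*$. By the Cauchy–Schwarz inequality, $\mu\le\sqrt{\ell\|u\|_0}\,\|u\|$, so $\|u\|_0\ge cj_*$. At most $|S|+1\le2c_2j_*$ coordinates of $u$ lie outside $N$. Taking $c_2$ small completes the proof. □

## C. Proof of the Threshold

*C.1. A Scalar Inequality.* The following lemma rules out profitable groups of irrelevant features.

**Lemma C.1.** *For $\theta,\eta>0$ and $\zeta\sim N(0,1)$, put*

$$U=\int_0^1E(1-\theta t+\eta\zeta)_+^2\,dt,\qquad \Pi=\max_{Y\ge0}\big(\theta Y-\eta^2Y^{1/\chi}\big).$$

*Then $\frac1pr^{-p}+rU+\Pi\ge\frac{1+p}p$ for all $r>0$.*

*Proof.* Let $\bar p=p/(1+p)$. After minimizing over $r$, the claim becomes

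$$(1-U^{\bar p})/\bar p\le\Pi.\tag{C.1}$$

The left side is at most $-\log U$ and is nonincreasing in $\bar p$. Let $U_0$ be the value of $U$ at $\eta=0$. It equals $1-\theta+\theta^2/3$ for $\theta\le1$, and $1/(3\theta)$ for $\theta\ge1$.

*Step 1.* We show that

$$U\ge1-d+dU_0\quad\text{when }\eta^2=(1-d)\theta,\ 0\le d\le1.\tag{C.2}$$

Put $f(x)=E(x+\eta\zeta)_+^2$. Then $\theta U=\int_{1-\theta}^1f$ and $f(x)+f(-x)=x^2+\eta^2$. If $\theta\ge2$, we get $\theta U\ge\int_{-1}^1f=\frac13+\eta^2$, which implies (C.2).

If $\theta\le2$, then, with $\Phi$ the standard normal distribution function,

$$\frac{\partial(\theta U)}{\partial(\eta^2)}=\frac\theta2+\int_{|1-\theta|}^1\big(\Phi(x/\eta)-\tfrac12\big)dx .$$

This is nonincreasing in $\eta$, so $U$ is concave in $\eta^2$. It therefore suffices to prove $U\ge1$ at $\eta^2=\theta$.

For $\theta\le1$, apply $(1+W)_+^2\ge(1+W)^2-W^4/16$ to $W=\eta\zeta-\theta t$. This gives

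$$U\ge1+\frac{\theta^2}3-\frac{3\theta^2+2\theta^3+\theta^4/5}{16}\ge1 .$$

For $1\le\theta\le2$, the odd part of $f$ has derivative $E|x+\eta\zeta|\ge\kappa\eta\ge3/4$. Integrating the even and odd parts separately gives

$$U\ge\frac1{6\theta}+\frac\theta2+\frac38(2-\theta)\ge\frac34+\frac1{\sqrt{12}}>1 .$$

*Step 2.* Since $U$ increases with $\eta$ and $\Pi\ge0$, inequality (C.1) now holds when $\eta^2\ge\theta$. Otherwise write $\eta^2=(1-d)\theta$. Taking $Y=1$ shows that $\Pi\ge\theta d$. We use three elementary bounds:

$$U_0\ge(1-\theta/3)_+^3,\qquad \tfrac13+\tfrac23U_0\ge e^{-2\theta/3},\qquad U_0\ge e^{-4\theta/3}.\tag{C.3}$$

For $\theta\le1$, they follow respectively from expanding the cube, from $e^{-x}\le1-x+x^2/2$, and from $1-\theta/3\ge e^{-4\theta/9}$. For $\theta\ge1$, the first follows from $3\theta(1-\theta/3)_+^3\le8/9$. The other two follow from $e^{-x}\le1/(ex)$, since $5/9\ge3/(2e)$ and $1/3\ge3/(4e)$.

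There are three cases.

- If $p\ge1/2$, then $\bar p\ge1/3$. By (C.2), the first bound in (C.3), and convexity in $d$, we have $U\ge(1-\theta d/3)_+^3$. The left side of (C.1) is at most $3(1-U^{1/3})\le\theta d$.
- If $p<1/2$ and $d\le2/3$, then (C.2), the second bound, and convexity give $U\ge e^{-\theta d}$. So $-\log U\le\Pi$.
- If $p<1/2$ and $d>2/3$, then $1/\chi\le3/2$, and $Y=4$ gives $\Pi\ge4\theta-8\eta^2\ge4\theta/3$. The third bound gives $-\log U\le\Pi$. □

*C.2. Preliminary Estimates.* We now adopt the assumptions of Theorem 3. Constants may depend on $\beta$ and $\varepsilon$. Estimates hold with probability tending to one, and $o(\cdot)$ is understood in probability, uniformly over solutions.

Define $s$ by $P=s^{1-p/2}$. Both thresholds in Theorem 3 have order $C_*$. By Theorem 2, we may therefore assume $C\le KC_*$. Put

$$\Gamma=\Big(\frac{2pP}{\kappa Cn}\Big)^{\frac1{1+p}},\quad k=\kappa n\Gamma,\quad \lambda_0=\frac{\Gamma^{1-p}}{Cn},\quad \tau=\sqrt{2\kappa\Gamma\ell},\quad t_1=\lambda_0^{\frac1{2-p}},$$

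$$\Theta=\frac{\omega\tau^{2-p}\kappa^{p-1}}{\lambda_0}=C\omega(2L)^{1-p/2}k^{p/2}=\Big(\frac{C}{C_{\rm crit}(L)}\Big)^{\frac{2+p}{2+2p}}.$$

Then $c\gamma_*\le\Gamma\to0$, $L=o(k)$, $\tau\le Kt_1$, and $\lambda_0\asymp\Gamma^2=o(t_1)$.

Write $r=\gamma/\Gamma$. By (A.5), uniformly for $r$ in compact subsets of $(0,\infty)$,

$$F[\gamma,0]=\frac{Ck}2\Big(\frac{r^{-p}}p+r+o(1)\Big).\tag{C.4}$$

The main term has its unique minimum $F_0=\frac{Ck}2\cdot\frac{1+p}p$ at $r=1$. Thus a solution has $F\le(1+o(1))F_0$.

Lemma A.2, applied with $\max(\Gamma,\gamma_*)$, gives $\gamma+\|u\|\le K\Gamma$, $\|u\|_p^p\le K$, and $\mu\le K\Gamma^{3/2}$. In particular, all relevant features are selected, and $\|\beta+v_S\|_p^p=P+O(\|u\|)$. The bound on $F$ then gives $\gamma\ge c\Gamma$. By (A.7),

$$F[\gamma,u]\ge\frac{Ck}2\Big(\frac{r^{-p}}p+r+c\frac{\|u\|^2}{\Gamma^2}-K\frac{\mu}{\Gamma^{3/2}}-o(1)\Big).\tag{C.5}$$

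If a solution has $\|v_N\|_p^p=o(1)$, then (A.3) and (C.5) imply

$$\mu=o(\Gamma^{3/2}),\qquad \|u\|=o(\Gamma),\qquad \gamma=(1+o(1))\Gamma.\tag{C.6}$$

Write $G=G(\Gamma)$. Given the $g_i$, the coordinates $G_l$ with $l\in N$ are independent centered normal variables of variance $(1+o(1))k/n^2$. So both $\max_NG_l$ and $\max_N|G_l|$ equal $(1+o(1))\tau$. The other $|S|+1$ coordinates of $G$ are $o(\tau)$.

Consider any point satisfying (C.6). By (A.5), $\|G(\gamma)-G\|_\infty=o(\tau)$. We also have $\mu^{4/3}=o(\tau\|u\|_1)$ and $\ell^2=o(t_1^2)$, and (A.4) gives

$$\tau\|u\|_1\le K\big(\|u\|^2+\lambda_0\|v_N\|_p^p+t_1^2\big).$$

Substitute these facts and Lemma A.1, with arbitrarily small tolerance, into (4). We obtain

$$\frac\gamma{Cn}\big(F[\gamma,u]-F[\gamma,0]\big)=\frac\kappa2\|u\|^2+\sum_{l\in N}\big(\lambda_0|v_l|^p-G_lv_l\big)+o\big(\|u\|^2+\lambda_0\|v_N\|_p^p+t_1^2\big).\tag{C.7}$$

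*C.3. Proof of Theorem 3(i).* Here $\Theta\le1-c$.

*Step 1: large groups of irrelevant features.* As in [11], we use Gordon's comparison inequality [21], in the form given in [22]. Let the matrix $Z$ and the vectors $\zeta,\zeta'$ have independent standard normal entries. Let the variables range over compact sets, and let $\Psi$ be continuous. Then, for every $t$,

$$\Pr\Big(\min_{(\bar v,\xi)}\max_\alpha\big[-\alpha^TZ\bar v+\Psi\big]<t\Big)\le2\Pr\Big(\min_{(\bar v,\xi)}\max_\alpha\big[\|\bar v\|\zeta^T\alpha+\|\alpha\|\zeta'^T\bar v+\Psi\big]\le t\Big).$$

No convexity is required. The extra variable $\xi$ enters only through $\Psi=\Psi(\bar v,\xi,\alpha)$ and does not affect the covariance comparison.

Put $\bar v=v/\gamma\in\beta^\perp$. Every solution lies in the compact set where $K^{-1}\le r\le K$ and $\|\bar v\|,|b|\le K$. We claim that, throughout this set,

$$\frac k{2p}r^{-p}+\frac\Theta C\|\bar v_N\|_p^p+H\ge\frac k2\Big(\frac{1+p}p-o(1)\Big).\tag{C.8}$$

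Write

$$H=\max_{\alpha\in[0,1]^n}\sum_i\alpha_i\big(1-g_i/\gamma-by_i-z_i^T\bar v\big),$$

and apply the comparison on $\beta^\perp$, conditionally on the $g_i$ and $y_i$. We may take $\zeta'\sim N(0,I_m)$, so that $\|\zeta'\|_\infty\le\sqrt{2L}$ with probability tending to one. Put

$$\eta=\|\bar v\|,\qquad Y=\|\alpha\|^2/k,\qquad X_i=1-g_i/\gamma-by_i+\eta\zeta_i .$$

Apply (A.4) with $A=\sqrt{2kLY}$ and $B=kY^{1/\chi}$. The powers of $Y$ cancel on its right side, and for bounded $Y$ we get

$$\|\alpha\|\,|\zeta'^T\bar v|\le\frac\Theta C\|\bar v_N\|_p^p+\frac k2\eta^2Y^{1/\chi}+o(k).$$

The last term accounts for the coordinates in $S$. It thus suffices, for each $(r,b,\eta)$, to find $\alpha$ with bounded $Y$ such that

$$\frac{r^{-p}}p+\frac2k\alpha^TX-\eta^2Y^{1/\chi}\ge\frac{1+p}p-o(1).\tag{C.9}$$

First fix $(r,b,\eta)$ with $\eta>0$, and take $\alpha_i=\min(1,(X_i)_+/\theta)$ for some $\theta>0$. Let $\varphi$ be continuous, of polynomial growth, and zero on $(-\infty,0]$. A computation of the mean and variance gives

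$$\frac1k\sum_i\varphi(X_i)\longrightarrow r\,E\int_0^\infty\varphi(1-by_1+\eta\zeta_1-t)\,dt .$$

In particular, $Y$ converges to a function $Y(\theta)$ that is continuous, positive, bounded, and nonincreasing. Moreover,

$$\alpha_iX_i=\frac\theta2\alpha_i^2+\int_0^1(X_i-\theta t)_+\,dt .$$

Removing $by_1$ by Jensen's inequality, we find that the limit of $2\alpha^TX/k$ is at least $\theta Y(\theta)+rU$.

By the intermediate value theorem, there is $\theta>0$ with $\theta=\chi^{-1}\eta^2Y(\theta)^{1/\chi-1}$. For this choice, $Y(\theta)$ attains the maximum defining $\Pi$. Lemma C.1 now gives (C.9).

For uniformity, note that all these $\alpha$ are supported in the set $\{i:g_i\le K\Gamma(1+|\zeta_i|)\}$, over which $\sum(1+|\zeta_i|)\le Kk$. With $\alpha$ held fixed, the left side of (C.9) is therefore $K$-Lipschitz in $(r,b,\eta)$. Arbitrarily fine finite nets of points with $\eta>0$ complete the proof of (C.8).

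At a solution, $F/C$ equals the left side of (C.8) plus $(1-\Theta)\|\bar v_N\|_p^p/C+o(k)$. Since $F\le(1+o(1))F_0$, we get $\|\bar v_N\|_p^p=o(Ck)=o(\Gamma^{-p})$. Hence $\|v_N\|_p^p=o(1)$, and (C.6) holds.

*Step 2: small groups.* Apply (A.4) with $A=\max_N|G_l|$ and with $B$ a constant slightly below $\kappa$. Since $\Theta\le1-c$, the main terms of (C.7) are at least $c(\|u\|^2+\lambda_0\|v_N\|_p^p)$. The left side of (C.7) is nonpositive, so

$$\|u\|=o(t_1).$$

If $C\ge\varepsilon C_{\rm crit}(L)$, then $t_1\asymp\ell^{2/(2+p)}$, and the error bound follows.

*Step 3: small nonzero weights.* Let $I=\{i:y_i(w_S^Tx_i+b)<1\}$. This set lies in $\{i:g_i\le2\Gamma(1+\|(z_i)_S\|)\}$, so $|I|\le Kk$.

The possible sets $I$ are cut out by halfspaces in a fixed dimension. There are thus at most $n^K$ of them, and their family is independent of the $(z_i)_N$. A union bound gives

$$\Big\|\sum_{i\in I}(z_i)_N\Big\|_\infty\le K\sqrt{kL}\le Kn\tau .$$

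By convexity, $H(w,b)\ge H(w_S,b)-\gamma^{-1}\sum_{i\in I}z_i^Tv_N$. Comparing the solution with $(w_S,b)$, we obtain

$$\lambda\|v_N\|_p^p\le K\tau\|v_N\|_1\le Kt_1\|u\|^{1-p}\|v_N\|_p^p=o(\lambda)\|v_N\|_p^p .$$

Hence $v_N=0$. □

*C.4. Proof of Theorem 3(ii).* Here $1+c\le\Theta\le K$, so $t_1\asymp\tau$. Suppose that a solution has $v_N=0$. Then (C.6) holds, and the right side of (C.7) is at least $-o(\tau^2)$.

Keep $\gamma$, and replace $u$ by the vector whose only nonzero entry is $t_0=\chi\tau/\kappa$, placed at an index $l\in N$ maximizing $G_l$. This point also satisfies (C.6). By the equality case of (A.4), the right side of (C.7) becomes

$$(1-\Theta)\lambda_0t_0^p+o(\tau^2)\le-c\tau^2 .$$

This contradicts optimality. □

*C.5. Proof of Theorem 3(iii).* Define $\tau',\Theta',t_0'$ as before, with $\log(m/n)\asymp L$ in place of $L$. Then $\Theta'\ge1+c$ and $\Gamma\asymp\gamma_*$. By Chernoff's bound, at least $n$ of the $G_l$ with $l\in N$ exceed $(1-o(1))\tau'$.

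For a small constant $\eta$, let $u'$ equal $t_0'$ on $\lfloor\eta^2\Gamma^2/(t_0')^2\rfloor\le n$ of these coordinates and zero elsewhere. Then $\|u'\|=(\eta+o(1))\Gamma$ and $\mu(u')\le K\eta^2\Gamma^{3/2}$. Apply Lemma A.1 with tolerance $\varepsilon'$, the bound $R\le\frac\kappa2\|u'\|^2$, and the equality case of (A.4). They give

$$\frac\Gamma{Cn}\big(F[\Gamma,u']-F[\Gamma,0]\big)\le\big(-c\eta^2+\varepsilon'\eta^2+K_{\varepsilon'}\eta^{8/3}+o(1)\big)\Gamma^2 .$$

Choosing first $\varepsilon'$ and then $\eta$ small, we obtain $\min F\le(1-c)F_0$. By (C.5), every solution has $\mu\ge c\Gamma^{3/2}$, which is (B.4). Since $\|u\|\le K\gamma_*$ and $\|u\|_p^p\le K$, the argument following (B.4) gives $\|u\|\asymp\gamma_*$ and at least $cj_*$ irrelevant features. □
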